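# Tile and Code: compressing graphs as well as the best partition, without finding it

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a graph compressor find a good partition in order to profit from it? Bouritsas, Loukas, Karalias and Bronstein proved that their Partition and Code (PnC) scheme saves $\Theta(n^2)$ bits on graphs with $n$ vertices, provided that it is given a suitable partition into blocks of constant size. We remove this proviso. For every $\varepsilon>0$ we construct a deterministic polynomial-time compressor that comes within $\varepsilon n^2$ bits per graph of the *best* partition and the *best* dictionary. The guarantee holds on every input, for blocks and dictionary atoms of all sizes, and for a family of cut encodings that contains the one analysed for PnC. It yields a strictly larger quadratic gain than the PnC theorem, under a weaker condition. The compressor recovers neither the partition nor any isomorphism. It replaces the unknown vertex correspondences by matrices that can be found by semidefinite programming and are cheap to transmit.

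## 1 Introduction

A natural way to compress a graph is to split its vertices into blocks, store recurring blocks in a dictionary, and describe the edges between blocks separately. The main theorem of Bouritsas et al. [1] quantifies the benefit. Suppose that an algorithm splits each graph into blocks of $k=O(1)$ vertices. Compared with the Erdős–Rényi code for unlabelled graphs, partitioning then saves asymptotically at least

$$n^2\Big(\bar{\mathrm H}_m-\bar{\mathrm H}_{m_{ij}}-\frac{\log(k^2+1)}{k^2}\Big)\tag{1}$$

bits, under the condition that this quantity is positive. Here $\bar{\mathrm H}_m$ and $\bar{\mathrm H}_{m_{ij}}$ are the expected binary entropies of the density of the graph and of a cut between two blocks. A small dictionary saves a further $\Theta(n)$ bits.

Three obstacles separate this theorem from a guarantee for an efficient compressor.

*C1. Finding the partition.* The gain (1) depends on the partition supplied. In [1] it comes from a heuristic or a neural network, and Appendix B.5 of that paper leaves open how to choose it optimally. With $\Theta(n)$ blocks there are $2^{\Theta(n\log n)}$ candidates.

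*C2. Recognising large atoms.* A dictionary lookup is an isomorphism test. PnC therefore keeps its atoms small, which limits the dictionary to linear savings.

*C3. Exploiting weak structure.* Every cut is charged $\log(k^2+1)$ bits for its size. This can erase the gain even when the graph is compressible by $\Omega(n^2)$ bits.

**The Tile and Code (TnC) framework.** We transmit the adjacency matrix in a bounded number of tiles. Under the optimal PnC hypothesis, each tile is predicted by a short linear combination of permuted copies of the data already sent. The encoder does not know the permutations. We show that whenever a permuted copy would improve the current prediction, the encoder can find another correction that saves many more bits than it costs.

**Theoretical results.** Theorem 1 shows that TnC matches the minimum total description length up to $\varepsilon n^2$ bits per graph. The minimum ranges over all partitions (C1), all dictionaries (C2) and all urn models for the cuts (C3). Corollary 1 turns this into an explicit improvement of (1).

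## 2 Related work

**Theory-driven codes.** Choi and Szpankowski [2] compress unlabelled Erdős–Rényi graphs to within $O(n)$ bits of their entropy. Shuffle coding [3] removes the cost of vertex labels under a given model, using canonical labelling. Universal codes are known for stochastic block models [4], and for local weak limits and sparse graphons [5]. These guarantees do not capture blocks of constant size in a dense graph. For example, doubling every vertex of a uniformly random graph leaves its graphon unchanged but divides the entropy per matrix entry by four. Description lengths for general block models appear in [6], where they are minimised heuristically.

**Competing with a hidden labelling.** Convex relaxations can match the performance of a labelling without finding it [7, 8]. For $n$ items, $L$ labels and $T$ rounds with bounded payoffs, Awasthi et al. [8] obtain regret $O(\sqrt{nLT})$. With $L=n/k$ and $T=n^2$ this is $O(n^2/\sqrt k)$, which for fixed $k$ has the same order as the gain (1).

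**Graph alignment.** Two arbitrary graphs can be aligned up to $\varepsilon n^2$ additional errors in time $n^{O(\log n/\varepsilon^2)}$ [9]. Polynomial time is known for bounded VC dimension [10] and for correlated random graphs [11]. Information-theoretic limits for compression with unaligned side information are studied in [12]. We know of no earlier polynomial-time code that matches the best partition up to $\varepsilon n^2$ bits on all graphs, even for $k=2$.

**Borrowed ideas.** Guessing a few vertices before running a relaxation is the device of Alon, Krivelevich and Sudakov [13] for planted cliques. Guessed correspondences also appear in [9, 11]. We use the algorithm of Naor, Regev and Vidick [14] for the noncommutative Grothendieck inequality of Pisier and Haagerup. Our iteration is a potential argument in the style of Frieze and Kannan [15].

## 3 Preliminaries

**Graphs.** As in the analysis of [1], graphs are directed and may have loops. A graph $G$ on $[n]$ has an adjacency matrix $A\in\{0,1\}^{n\times n}$ with $m$ ones. The *cut* between distinct blocks $I,J$ is the submatrix $A[I,J]$.

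**Matrices.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the sum of absolute entries, and $\circ$ for the entrywise product. A *contraction* has operator norm at most 1. A *rectangle* is a product of two subsets of $[n]$, and $\mathbf 1$ is the all-ones matrix.

**Information theory.** Logarithms are binary. Let $\ell(x,p)=-x\log p-(1-x)\log(1-p)$ and $\mathrm H(p)=\ell(p,p)$. We use the standard bounds

$$K\,\mathrm H(z/K)-\log(K+1)\le\log\binom Kz\le K\,\mathrm H(z/K).\tag{2}$$

The baseline of [1] is $\mathrm L_{\text{ER-S}}(G)=\log|\mathfrak G_{n,m}|+\log(n^2+1)$, where $\mathfrak G_{n,m}$ is the set of isomorphism classes with $n$ vertices and $m$ edges. A class has at most $n!$ members, so

$$\mathrm L_{\text{ER-S}}(G)\ge n^2\,\mathrm H(m/n^2)-n\log n.\tag{3}$$

**Cut encodings.** An *urn law* is an exchangeable distribution on $\{0,1\}^K$ that is generated bit by bit as follows. After $j$ bits containing $z$ ones, the next bit is one with probability $\alpha_j+\beta_jz$. We require this number to lie in $[0,1]$ for all $0\le z\le j$ and set $\beta_0=0$, so $|\alpha_j|,|\beta_j|\le1$.

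Pólya's rule $(\mu+\omega z)/(1+\omega j)$ gives the main examples. For a string with $z$ ones in total:

- Laplace's rule ($\mu=\omega=\frac12$) has code length exactly $\log(K+1)+\log\binom Kz$. This is the cut encoding in the theorem of [1].
- The Krichevsky–Trofimov rule ($\mu=\frac12$, $\omega=1$) has code length at most $K\,\mathrm H(z/K)+\frac12\log K+1$ [16, 17].

**The best description length.** Let $\mathcal G$ be a dataset of $N$ graphs on $[n]$. A *hypothesis* consists of a dictionary $D$ of pairwise non-isomorphic graphs (*atoms*) and, for each $G\in\mathcal G$, a partition of $[n]$ and an urn law $q_K$ for every $K$. No sizes are restricted. For a graph $\Gamma$ with $k$ vertices and $z$ edges put $\lambda(\Gamma)=\log\binom{k^2}{z}$. The cost of the hypothesis is

$$\sum_{\Gamma\in D}\lambda(\Gamma)+\sum_{G\in\mathcal G}\Big(\sum_{I:\,G[I]\notin D}\lambda(G[I])-\sum_{I\ne J}\log q_{|I||J|}(A[I,J])\Big),\tag{4}$$

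where membership in $D$ is up to isomorphism. Let $\mathrm{OPT}(\mathcal G)$ be the infimum of (4).

With Laplace's rule, (4) is the total description length analysed in [1, Appendix A], except that dictionary indices, block sizes and the edge counts of blocks are free. Hence **OPT is at most that length for every partitioning algorithm and every dictionary**. Storing blocks and atoms as isomorphism classes would lower OPT by at most $Nn\log n$, which our error term absorbs.

## 4 The Tile and Code (TnC) framework

The encoder and the decoder know $n$, $N$ and $\varepsilon$, and process the graphs in order. Fix $\delta$, polynomially small in $\varepsilon$, such that $1/\delta\ge4$ is an integer.

### 4.1 Step 1. Tiling

Let $T=\delta^{-3}$. There is an explicit family of $O(n^2)$ colourings $c:[n]\to[T]$ in which any two distinct vertices share a colour with probability at most $1/T$ [18]. A colouring with classes $V_1,\dots,V_T$ divides the matrix into *tiles* $V_a\times V_b$, which are sent in lexicographic order.

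When a tile is reached, both sides hold a list $\mathcal X$ of matrices. It contains $\mathbf 1$, the adjacency matrices of the earlier graphs, and the current adjacency matrix with zeros outside the earlier tiles.

### 4.2 Step 2. Hints

On the current tile $\Omega$, both sides maintain predictions $P_{uv}\in[\zeta,1-\zeta]$, initially $\frac12$, where $\zeta$ is a small constant. With $\tilde A=\zeta\mathbf 1+(1-2\zeta)A$, the encoder computes the *residual*

$$R_{uv}=\zeta\,\frac{\tilde A_{uv}-P_{uv}}{P_{uv}(1-P_{uv})}\in[-1,1].$$

Outside $\Omega$, both $P$ and $R$ are zero. A *hint of strength $t$* is a string of at most $\zeta t^2n^2$ bits from which the decoder computes $t$ and a matrix $Z$ with

$$\|Z\|_F\le n,\qquad\langle R,Z\rangle\ge tn^2.$$

After each hint, both sides replace $P$ on $\Omega$ by $P+\zeta tZ$, clipped to $[\zeta,1-\zeta]$. The encoder searches for hints as specified in Appendix A.3, and sends a stop symbol when it finds none.

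### 4.3 Step 3. Graph encoding

The tile is arithmetic-coded with the final predictions, in at most $\sum_\Omega\ell(A_{uv},P_{uv})+2$ bits. For each graph the encoder tries every colouring in the family. It sends the shortest result, preceded by the index of the colouring.

## 5 Theoretical analysis: the gains of the best partition

**Theorem 1.** *Let $0<\varepsilon<\frac12$ and $n\ge n_0(\varepsilon)=\mathrm{poly}(1/\varepsilon)$. TnC is a deterministic lossless prefix code such that, for every dataset $\mathcal G$ of $N\le2^n$ graphs on $n$ vertices,*

$$\mathrm L_{\rm TnC}(\mathcal G)\le\mathrm{OPT}(\mathcal G)+\varepsilon Nn^2.$$

*Encoding takes time $N^2n^{\mathrm{poly}(1/\varepsilon)}$ and decoding takes time $N\,\mathrm{poly}(n/\varepsilon)$.*

To compare with (1), consider a partition into blocks of size $k$, with cut sizes $m_{ij}$, and let $\mu=m/n^2$. Let $\kappa$ be the average of $(x-\mu)(x'-\mu)$ over all cuts and all pairs of distinct entries $x,x'$ of a cut. For a random graph, write $\bar{\mathrm H}_m=\mathbb E\,\mathrm H(\mu)$, and write $\bar{\mathrm H}_{m_{ij}}$ for the expected average of $\mathrm H(m_{ij}/k^2)$ over the cuts.

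**Corollary 1.** *Let $n\ge n_0(\varepsilon)$ and let $p$ be any distribution over graphs on $n$ vertices. Take any rule, not known to the compressor, that partitions each graph into blocks of size $k$, where $2\le k\le n/2$. Then*

$$\mathbb E_{p}[\mathrm L_{\rm TnC}(G)]\le\mathbb E_{p}[\mathrm L_{\text{ER-S}}(G)]-n^2\max\Big\{\bar{\mathrm H}_m-\bar{\mathrm H}_{m_{ij}}-\frac{\log(2k)}{k^2},\ \frac{\mathbb E[\kappa^2]}{7}\Big\}+\varepsilon n^2+n(k+\log n).$$

We make four remarks.

(a) *A larger gain, with no partition supplied.* The quantity (1) can be positive only if $k\ge2$, and then $2k<k^2+1$. Fix $k$ and $\varepsilon<k^{-2}\log\frac{k^2+1}{2k}$. Our guaranteed gain exceeds the sum of both gains in [1] by $\Omega(n^2)$ bits. The smaller penalty is that of the Krichevsky–Trofimov rule. What is new is that one efficient code obtains it for all partitions at once.

(b) *A weaker condition.* Up to $O(k/n)$, $\kappa$ equals

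$$\frac{\operatorname{avg}\,(m_{ij}-k^2\mu)^2-k^2\mu(1-\mu)}{k^2(k^2-1)}.$$

For fixed $k$, any constant departure of the cut sizes from binomial variance therefore gives a quadratic gain once $\varepsilon$ is small, even if (1) is negative.

(c) *Quadratic dictionary gains.* Suppose that $G$ has $b=O(1)$ isomorphic blocks of size $n/b$ and density $\frac12$. A single atom lowers (4) by $(b-1)n^2/b^2-O(\log n)$. Theorem 1 includes this saving, although TnC performs no isomorphism test.

(d) *Tightness.* Fix a partition, leave the blocks empty, and draw the cuts independently from an urn law. Then $\mathbb E[\mathrm{OPT}]$ is at most the entropy of $A$. So no uniquely decodable code, even for isomorphism classes, has expected length below $\mathbb E[\mathrm{OPT}]-\log n!$.

Theorem 1 rests on a guarantee for a single tile. A *copy* of a matrix $X$ is a matrix with entries $f_ug_vX_{\sigma(u)\tau(v)}$, where $f,g\in[-1,1]^n$ and $\sigma,\tau$ are permutations. The *weight* $w(Q)$ is the infimum of $\sum|c_i|$ over all expansions $Q=\sum c_iY_i$ into copies of members of $\mathcal X$.

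**Theorem 2.** *Let $0<\eta<\frac12$, let $B\ge1$ be an integer, and let $n\ge\mathrm{poly}(B/\eta)$. Suppose that both sides know a rectangle $\Omega$ and a list $\mathcal X\ni\mathbf 1$ of at most $2^{n+1}$ binary $n\times n$ matrices. For a suitable $\zeta$, Steps 2 and 3 encode the entries of $A$ in $\Omega$ in at most*

$$\sum_{(u,v)\in\Omega}\ell(A_{uv},Q_{uv})+\eta n^2$$

*bits, simultaneously for all $Q$ with $w(Q)\le B$ and entries in $[0,1]$ on $\Omega$. Encoding takes time $|\mathcal X|\,n^{\mathrm{poly}(B/\eta)}$ and decoding takes time $\mathrm{poly}(nB/\eta)$.*

TnC uses $B=\delta^{-8}$ and $\eta=\delta^7$. Appendix A contains the proofs.

## 6 Conclusion

The quadratic gains of the best partition and dictionary can be collected in polynomial time without finding either. The result has three limitations.

- The exponent of the encoder's running time is very large, so the contribution is theoretical. We leave open whether a fixed polynomial suffices for redundancy $o(n^2)$.
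- Like (1), the bound is informative only for dense graphs. If a partitioner is available, one flag bit lets the encoder use PnC whenever it is shorter.
- We cover the cut encoding for which the theorem of [1] is proved, but not the hierarchical variant used in its experiments.

## Appendix A. Theoretical analysis

### A.1 Preliminaries

**Fact** ([14, Theorem 4]). *Given a rational bilinear form $\Phi$ on real $n\times n$ matrices, a deterministic polynomial-time algorithm finds rational contractions $O_1,O_2$ such that $\Phi(O_1,O_2)$ is at least $\frac18$ of the maximum of $\Phi$ over pairs of orthogonal matrices.*

To obtain this form, note that the derandomised algorithm in [14] finds unitary matrices achieving at least $\frac13$ of this maximum for the sesquilinear extension of $\Phi$. After a change of phase, either their real parts or their imaginary parts achieve $\frac16$. These are real contractions, and the remaining slack allows rational approximation.

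In Sections A.2–A.4 we assume that $\sqrt n$ is an integer. Otherwise we pad all matrices with zeros and replace $\eta$ by $\eta/16$. Let $\zeta\le\frac14$ be a power of $\frac12$, polynomially small in $\eta$, and put

$$\gamma=\frac{\zeta^2}{2B+2},\qquad C=\frac{10}{\zeta},\qquad t_0=\frac{\gamma^4}{32}.$$

Let $\theta<1$ be the largest power of $\frac12$ satisfying

$$4C\sqrt\theta\le t_0,\qquad 2\theta\big(4+\log\tfrac1\theta\big)\le\tfrac12\zeta t_0^2,\tag{5}$$

and let $s=\lceil9/(\theta^2\gamma^4)\rceil$. These constants and their reciprocals are at most $\mathrm{poly}(B/\eta)$. We assume $n\ge C^2s$.

### A.2 Why seeds? From permutations to a bilinear form

Fix $R\in[-1,1]^{n\times n}$ and a binary matrix $X$. A *seed* consists of indices $u_i,u_i',v_i,v_i'\in[n]$ and signs $\xi_i,\xi_i'\in\{\pm1\}$, for $1\le i\le s$. It defines the matrices

$$M_1(u,u')=\frac1s\sum_i\xi_iR_{uv_i}X_{u'v_i'},\qquad M_2(v,v')=\frac1s\sum_i\xi_i'R_{u_iv}X_{u_i'v'},$$

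and the bilinear form

$$\Phi(O_1,O_2)=\big\langle R,\ (M_1\circ O_1)\,X\,(M_2\circ O_2)^\top\big\rangle.$$

The seed is *admissible* if $\|M_1\|_F,\|M_2\|_F\le\theta n$.

**Lemma 1.** *Suppose that $\|R\|\le C\sqrt n$ and that $\langle R,Y\rangle\ge\gamma n^2$ for some copy $Y$ of $X$. Then, for some admissible seed, $\Phi\ge\gamma^4n^2/2$ at a pair of permutation matrices.*

*Proof.* Let $f,g,\sigma,\tau$ define $Y$, and put $W_{uv}=R_{uv}X_{\sigma(u)\tau(v)}$, so that $f^\top Wg\ge\gamma n^2$. The vectors $x=Wg/n$ and $y=W^\top x/n$ lie in $[-1,1]^n$. Since $f^\top x\ge\gamma n$, Cauchy–Schwarz gives $\|x\|^2\ge\gamma^2n$. Since $g^\top y=\|x\|^2$, it also gives $\|y\|^2\ge\gamma^4n$. Hence

$$x^\top Wy=n\|y\|^2\ge\gamma^4n^2.$$

Draw the $2s$ pairs $(v_i,\xi_i)$ and $(u_i,\xi_i')$ independently. The indices are uniform, and the signs satisfy $\mathbb E[\xi_i\mid v_i]=g_{v_i}$ and $\mathbb E[\xi_i'\mid u_i]=x_{u_i}$. Set $v_i'=\tau(v_i)$ and $u_i'=\sigma(u_i)$.

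*The value.* The vectors $\hat x_u=M_1(u,\sigma(u))$ and $\hat y_v=M_2(v,\tau(v))$ are independent, lie in $[-1,1]^n$, and have means $x$ and $y$. Let $\Pi_\sigma$ be the permutation matrix with ones at $(u,\sigma(u))$. Then $\Phi(\Pi_\sigma,\Pi_\tau)=\hat x^\top W\hat y$ is at most $n^2$ and has mean at least $\gamma^4n^2$. It is therefore at least $\gamma^4n^2/2$ with probability at least $\gamma^4/2$.

*Admissibility.* We have

$$\mathbb EM_1=\tfrac1nR\,\mathrm{diag}(g)\,\Pi_\tau X^\top,\qquad\mathbb EM_2=\tfrac1nR^\top\mathrm{diag}(x)\,\Pi_\sigma X.$$

Both have Frobenius norm at most $\|R\|\,\|X\|_F/n\le C\sqrt n$. Each entry of $M_j$ has variance at most $1/s$, so

$$\mathbb E\|M_j\|_F^2\le C^2n+n^2/s\le2n^2/s.$$

By Markov's inequality, the seed is inadmissible with probability at most $4/(s\theta^2)<\gamma^4/2$. Some seed thus has both properties. ∎

### A.3 Finding short hints

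**Lemma 2.** *In time $|\mathcal X|\,n^{O(s)}$ the encoder either finds a hint of strength $t_0$ or $C/(2\sqrt n)$, or correctly concludes that*

$$\langle R,-P\rangle<t_0n^2\quad\text{and}\quad|\langle R,Y\rangle|<\gamma n^2\ \text{ for every copy } Y\text{ of a member of }\mathcal X.\tag{6}$$

*Proof.* The encoder tries three kinds of hint in turn. Two initial bits indicate the kind or the stop symbol.

*Shrinking.* If $\langle R,-P\rangle\ge t_0n^2$, take $Z=-P$. No further bits are needed.

*Rank one.* If $\|R\|>C\sqrt n$, compute vectors $x,y$ of norm at most 1 with $x^\top Ry\ge\frac34\|R\|$. Round their coordinates towards zero to multiples of $1/(8\sqrt n)$, obtaining $x',y'$. Each vector moves by at most $\frac18$, so $x'^\top Ry'\ge\frac12\|R\|$. Thus $Z=nx'y'^\top$ satisfies both required inequalities with $t=C/(2\sqrt n)$.

The integer vectors $8\sqrt n\,x'$ and $8\sqrt n\,y'$ have $\ell_1$ norm at most $8n$. In signed unary notation, the hint takes at most $20n+2\le25n/\zeta=\zeta t^2n^2$ bits.

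*Approximate copy.* Now suppose that $\|R\|\le C\sqrt n$. For every $X\in\mathcal X$ and every admissible seed, apply the Fact to $\Phi$ and put $U_j=M_j\circ O_j$. The matrix $U_j$ is an average of matrices obtained from $O_j$ by multiplying on both sides by diagonal contractions. This and Cauchy–Schwarz give

$$\|U_j\|\le1,\qquad\|U_j\|_1\le\|M_j\|_F\|O_j\|_F\le\theta n^{3/2}.$$

The second bound makes $U_j$ cheap to describe. Round its entries towards zero to multiples of $1/\sqrt n$, obtaining $U_j'$. Then

$$\|U_j-U_j'\|_F^2\le\|U_j\|_1/\sqrt n\le\theta n,$$

and $\sqrt n\,U_j'$ is a sum of at most $\theta n^2$ signed matrix units. Divide the $n^2$ positions into runs of length $1/\theta$. Write each unit using a continuation bit, a sign bit and its position in its run, and close each run with one bit. This takes at most $\theta(4+\log\frac1\theta)n^2$ bits. By (5), the two matrices, the index of $X$ and the initial bits take at most

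$$\tfrac12\zeta t_0^2n^2+n+3\le\zeta t_0^2n^2.$$

The decoder truncates the singular values of $U_j'$ at 1. This is the Frobenius projection onto the convex set of contractions, so it does not increase the distance to $U_j$. A fixed numerical routine, shared by both sides, therefore returns a rational contraction $U_j''$ such that $\Delta_j=U_j-U_j''$ has $\|\Delta_j\|_F\le2\sqrt{\theta n}$.

Set $Z=U_1''XU_2''^\top$. Then $\|Z\|_F\le\|X\|_F\le n$, and

$$
\begin{aligned}
|\Phi(O_1,O_2)-\langle R,Z\rangle|&=|\langle R,\ \Delta_1XU_2^\top+U_1''X\Delta_2^\top\rangle|\\
&\le\|R\|\,\|X\|_F\,(\|\Delta_1\|_F+\|\Delta_2\|_F)\\
&\le4C\sqrt\theta\,n^2\le t_0n^2.
\end{aligned}
$$

The encoder accepts the first candidate with $\langle R,Z\rangle\ge t_0n^2$. Suppose that some copy has $\langle R,Y\rangle\ge\gamma n^2$. Lemma 1 and the Fact then give a candidate with $\Phi(O_1,O_2)\ge\gamma^4n^2/16=2t_0n^2$, which passes the test. The negative of a copy is a copy, so (6) holds if no hint is found. There are $(2n^2)^{2s}$ seeds, which gives the running time. ∎

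### A.4 Hints pay for themselves: Theorem 2

*Proof.* Let $\varphi=\ell\cdot\ln2$, and define the convex potential

$$F(P)=\sum_\Omega\varphi(\tilde A_{uv},P_{uv}).$$

Its gradient is $-R/\zeta$. On $[\zeta,1-\zeta]$, the function $\varphi(y,\cdot)$ has second derivative at most $\zeta^{-2}$, and its derivative vanishes at $y$. Extend it to $\mathbb R$ by its tangent lines at the endpoints. The extension is convex, has a $\zeta^{-2}$-Lipschitz derivative, and is not increased by clipping. A hint of strength $t$ therefore changes $F$ by at most

$$-t\langle R,Z\rangle+\tfrac12t^2\|Z\|_F^2\le-\tfrac12t^2n^2.$$

*Cost of the hints.* The potential is nonnegative and starts below $n^2$, so the strengths satisfy $\sum t^2\le2$. All hints together take at most $2\zeta n^2$ bits, and there are at most $n+2/t_0^2$ of them. Before clipping, each update either multiplies $P$ by a fixed rational or adds a matrix on a fixed grid of polynomial precision. All numbers thus keep polynomial length, and the running times follow.

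*Cost of the tile.* Let $Q$ be as in the theorem, and put $\tilde Q=\zeta\mathbf 1+(1-2\zeta)Q$, so that $w(\tilde Q)\le B+1$. At termination, convexity and (6) give

$$F(P)-F(\tilde Q)\le\zeta^{-1}\langle R,\tilde Q-P\rangle\le\zeta^{-1}\big((B+1)\gamma+t_0\big)n^2\le\zeta n^2.$$

For $p\in[\zeta,1-\zeta]$ we have $|\ell(A_{uv},p)-\ell(\tilde A_{uv},p)|\le\zeta\log\frac1\zeta$. We also have $\ell(A_{uv},\tilde Q_{uv})\le\ell(A_{uv},Q_{uv})-\log(1-2\zeta)$. The total length is therefore at most

$$\sum_\Omega\ell(A_{uv},Q_{uv})+O\big(\zeta\log\tfrac1\zeta\big)n^2,$$

with an absolute implied constant. Choose $\zeta$ so that the last term is at most $\eta n^2$. ∎

### A.5 TnC vs the best PnC hypothesis: Theorem 1

We use three properties of the weight.

- Restricting a matrix to a rectangle does not increase its weight.
- On a rectangle, the permutations in a copy may be replaced by injective maps.
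- If $S$ is nonnegative with row and column sums at most 1, then $w(SX),w(XS^\top)\le1$ for $X\in\mathcal X$. Indeed, $S$ is a convex combination of partial permutation matrices.

*Proof.* Fix a hypothesis and a graph $G\in\mathcal G$. Call a block *small* if it has at most $1/\delta$ vertices, and *huge* if it has more than $\delta n$. There are fewer than $1/\delta$ huge blocks.

An atom is *new* if it is isomorphic to a huge block of $G$ but to no huge block of an earlier graph. Fix an isomorphism from each new atom onto each such block of $G$. Distinct images of the same vertex of the atom are called *twins*.

Let $\Lambda_G$ be the term of $G$ in (4), plus $\lambda(\Gamma)$ for each new atom $\Gamma$. An atom is new at most once, so $\sum_G\Lambda_G$ is at most (4). It suffices to encode $G$ in $\Lambda_G+\varepsilon n^2$ bits.

*Choice of colouring.* For a vertex $u$ in a block $I$, let $r(u)$ count the vertices of $I$ of smaller colour, and let $e(u)$ count the other vertices of $I$ of the same colour. Call $u$ *bad* if $e(u)>\delta r(u)$ or if a twin of $u$ has the same colour. Otherwise call it *good*.

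Under a random colouring from the family, $u$ shares its colour with a twin with probability at most $\delta^2$. By Markov's inequality, $e(u)\ge\delta^2|I|$ has probability at most $\delta$. Every other bad vertex has $1\le e(u)<\delta^2|I|$ and $r(u)<\delta|I|$. Its position in $I$, sorted by colour, is then at most $r(u)+e(u)+1\le2\delta|I|$. Hence some colouring has at most $4\delta n$ bad vertices. Fix such a colouring.

Let $\mathcal E$ consist of the entries $(u,v)$ with $u$ and $v$ both good, excluding those in $I\times I$ for a block $I$ that is not huge. At most $9\delta n^2$ entries lie outside $\mathcal E$.

*An ideal predictor.* Define $Q^*$ on each $I\times J$ by the following rules, breaking ties in the orders arbitrarily. Rule (iv) takes precedence.

- **(i)** If $I$ and $J$ are small, order the entries by tile and predict them sequentially with $q_{|I||J|}$.
- **(ii)** If $I$ is not small, order $I$ by colour and predict each column $A[I,v]$ separately with Laplace's rule.
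- **(iii)** If $I$ is small and $J$ is not, do the same with each row $A[u,J]$.
- **(iv)** If $I=J$ is huge, predict the density of $G[I]$, with two exceptions. Put $Q^*_{uv}=A_{uv}$ if $G[I]$ is an atom that is not new, or if $u$ has a twin of smaller colour.

By exchangeability, a cut of type (i) incurs exactly its cost in (4).

Consider a cut of type (ii) with column sums $z_v$ and total $z$. Its loss is

$$|J|\log(|I|+1)+\sum_{v\in J}\log\binom{|I|}{z_v}\le|I||J|\,\delta\log\big(1+\tfrac1\delta\big)+\log\binom{|I||J|}{z}.$$

The last term is at most the cost of the cut under any exchangeable law. Type (iii) is symmetric.

Under (iv), each entry of a new atom incurs a loss at most once within $\mathcal E$, because a good vertex does not share its colour with a twin. By (2), each new atom and each huge block outside $D$ contributes at most its $\lambda$-value plus $\log(n^2+1)$. Losses are nonnegative, so for $n\ge\mathrm{poly}(1/\delta)$,

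$$\sum_{\mathcal E}\ell(A_{uv},Q^*_{uv})\le\Lambda_G+O\big(\delta\log\tfrac1\delta\big)n^2.\tag{7}$$

*A predictor of bounded weight.* Fix a tile $V_a\times V_b$, and let $X\in\mathcal X$ be the matrix of earlier tiles. We define $Q$ on the rectangle formed by the good rows and good columns of the tile, and set it to zero elsewhere. First apply rules (i)–(iii) to all pairs of blocks, using only entries from earlier tiles. Each rule applies on a rectangle.

*Rule (i).* A good vertex of a small block has $e(u)\le\delta r(u)<1$. So $(u,v)$ is the only entry of $I\times J$ in this tile, and $Q_{uv}=Q^*_{uv}$.

Group the rows by $(|I|,r(u))$ and the columns by $(|J|,r(v))$, giving at most $\delta^{-4}$ rectangles. Let $\pi_i(u)$ be the $i$-th vertex, in colour order, of the block of $u$. Each $\pi_i$ is injective on a group, since the members of a group lie in distinct blocks. On each rectangle,

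$$Q_{uv}=\alpha+\beta\sum_{(i,j)}X_{\pi_i(u)\pi_j(v)},$$

where $(i,j)$ runs over the pairs in $[|I|]\times[|J|]$ that lexicographically precede $(r(u)+1,r(v)+1)$. This index set has fewer than $\delta^{-2}$ elements. Both it and the coefficients $\alpha,\beta\in[-1,1]$ are constant on the rectangle. The total weight is at most $\delta^{-6}$.

*Rule (ii).* Here

$$Q_{uv}=\frac{1+\sum_{u'\in I,\ c(u')<a}X_{u'v}}{2+r(u)}.$$

This is a copy of $\mathbf 1$ plus a matrix $SX$ with $S\ge0$. The row sums of $S$ are below 1. Each nonzero column sum is at most $(e(u)+1)/(2+r(u))\le1$ for some good $u$. The weight is thus at most 2.

The ideal prediction under (ii) is a weighted average of $Q_{uv}$, with coefficient $2+r(u)$, and at most $e(u)\le\delta r(u)$ further bits, each with coefficient 1. The two predictions differ by at most $\delta$.

*Rule (iii).* The same argument applies with $XS^\top$, since the entries $(u,v')$ with $c(v')<b$ lie in earlier tiles.

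*Rule (iv).* Finally, overwrite $Q$ with $Q^*$ on the huge diagonal blocks. Erasing these blocks multiplies the weight by at most $1+1/\delta$. On each of them, the new values have weight at most $1/\delta$:

- For a block outside $D$, they are constant.
- For an atom that is not new, they form a copy of an earlier adjacency matrix.
- For a new atom, group the rows $u$ by the block containing the vertex of least colour among $u$ and its twins. If that vertex is $u$, the prediction is constant. Otherwise its whole row lies in earlier tiles, and the fixed isomorphisms exhibit the predictions as a copy of $X$.

Altogether $Q$ has entries in $[0,1]$, satisfies $|Q-Q^*|\le\delta$ on the part of $\mathcal E$ in the tile, and has

$$w(Q)\le(1+\delta^{-1})(\delta^{-6}+4)+\delta^{-2}\le\delta^{-8}-1.$$

*Total length.* Apply Theorem 2 on each tile to $\bar Q=\delta\mathbf 1+(1-2\delta)Q$, which has weight at most $B=\delta^{-8}$. If $Q^*$ gives the true bit probability $p$ at an entry of $\mathcal E$, then $\bar Q$ gives it probability at least

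$$\delta+(1-2\delta)(p-\delta)\ge(1-2\delta)p.$$

Each entry outside $\mathcal E$ costs at most $\log\frac1\delta$. The $T^2$ tiles add $T^2\eta n^2=\delta n^2$ bits, and the colouring adds $O(\log n)$. By (7), the length is at most $\Lambda_G+O(\delta\log\frac1\delta)n^2$.

Choose $\delta$ so that the error is at most $\varepsilon n^2$. The encoder does not depend on the hypothesis, so we may sum over $G$ and take the infimum. Each graph requires $O(n^2T^2)$ calls to the encoder of Theorem 2, with $|\mathcal X|\le N+1$, and $T^2$ calls to its decoder. This gives the running times. ∎

### A.6 TnC vs the null model: Corollary 1

*Proof.* Fix $G$ and its partition, let $K=k^2$, and use the empty dictionary. The diagonal blocks contain $nk$ entries. Coding the cuts with the Krichevsky–Trofimov rule gives

$$\mathrm{OPT}(G)\le n^2\Big(\operatorname{avg}\mathrm H(m_{ij}/K)+\frac{\log(2k)}{k^2}\Big)+nk.\tag{8}$$

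We also claim that

$$\mathrm{OPT}(G)\le n^2\,\mathrm H(\mu)-(n^2-nk)\,\kappa^2/7.\tag{9}$$

If $\mu\in\{0,1\}$, both sides are zero. Otherwise put $h=\kappa/(2K)$ and use Pólya's rule with $\omega=\mu(1-\mu)h$. It is an urn law because $|h|K\le\frac12$. For a cut $x\in\{0,1\}^K$ with $z$ ones,

$$\frac{q(x)}{\mu^z(1-\mu)^{K-z}}=\frac{\prod_{0\le i<z}(1+(1-\mu)hi)\ \prod_{0\le i<K-z}(1+\mu hi)}{\prod_{0\le i<K}(1+\mu(1-\mu)hi)}.$$

Since $y-y^2\le\ln(1+y)\le y$ for $|y|\le\frac12$, the natural logarithm of this ratio is at least

$$h\Big[(1-\mu)\binom z2+\mu\binom{K-z}2-\mu(1-\mu)\binom K2\Big]-\frac{h^2K^3}{3}.$$

The bracket equals $\sum_{i<j}(x_i-\mu)(x_j-\mu)$, whose average over the cuts is $\binom K2\kappa$. Relative to independent Bernoulli$(\mu)$ coding, the saving per cut entry is therefore at least

$$\frac{\kappa^2}{\ln2}\Big(\frac{K-1}{4K}-\frac1{12}\Big)\ge\frac{5\kappa^2}{48\ln2}\ge\frac{\kappa^2}7$$

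bits. By (2), the $\lambda$-value of each diagonal block is at most its Bernoulli$(\mu)$ code length. The Bernoulli$(\mu)$ code length of the whole matrix is $n^2\,\mathrm H(\mu)$, which proves (9).

Combine each of (8) and (9) with (3) and Theorem 1 for $N=1$, and take expectations. ∎
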